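\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\cB}{\mathcal B}\newcommand{\cH}{\mathcal H}\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}\newcommand{\cX}{\mathcal X}
\newcommand{\bI}{\mathbf I}\newcommand{\bT}{\mathbf T}\newcommand{\bD}{\mathbf D}\newcommand{\bE}{\mathbf E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Efficient Estimator for Two-Way Clustered Quantile Regression beyond the Cluster Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
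\maketitle

\begin{abstract}
This paper determines how accurately a linear conditional quantile can be estimated from a two-way clustered array whose two dimensions are of order $n$. With nondegenerate cluster effects, quantile regression has error of order $n^{-1/2}$. We show that this rate is generically suboptimal, and that every power between $n^{-1/2}$ and $n^{-1}$ is the optimal rate for some fixed data-generating process. One information matrix, which depends on the sample size, covers all cases. Under smoothness conditions it gives the local minimax rate of every coefficient in every dependence regime, and a single cross-fitted estimator attains that rate uniformly. Whenever the rate is strictly between the two extremes, the bound is exact including its constant, the estimator is asymptotically normal and efficient, and its Wald interval is valid. This requires no restriction on the size of the interaction component or on the relative rates of the coefficients. At the two extreme rates the same conclusions hold under one further condition.
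\end{abstract}

\section{Introduction}

When data are clustered by rows and by columns, the number of clusters is commonly taken to be the effective sample size. For the quantile regression (QR) estimator of Koenker and Bassett (1978), Hounyo and Lin (2026) make this precise. In a $G\times H$ array satisfying a conditional quantile restriction, they express the rate of QR through the row and column projections of its score. If these projections are nondegenerate, the $GH$ observations deliver the precision of about $\min\{G,H\}$ independent ones. Their analysis leaves open whether the loss is imposed by the data or caused by the estimator.

This paper shows that the estimator is generically responsible for part of the loss, and finds exactly how much is unavoidable. Let $\psi=\tau-\mathbf 1\{e\le0\}$ be the centered sign of the error and let $m(x)=f_{e|X}(0|x)x$. Let $T_1$ and $T_2$ map an instrument $A(X)$ to the row and column projections of $A(X)\psi$. The information in the array is
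\begin{equation}\label{eq:intro}
\cI=GH\,\Big\langle m,\ \big[\tau(1-\tau)+(H-1)T_1^*T_1+(G-1)T_2^*T_2\big]^{-1}m^\top\Big\rangle ,
\end{equation}
where the inner product is that of $L^2(P_X)$. For $G\asymp H\asymp n$ we prove three results about this matrix.

First, $\cV=c^\top\cI^{-1}c$ is the order of the smallest attainable squared error for $c^\top\beta_0$, at each data-generating process (DGP) in a smoothness class. One feasible estimator attains it uniformly over the class, including degenerate, drifting and non-Gaussian regimes. Second, for a fixed DGP with $n^{-2}\ll\cV\ll n^{-1}$, the constant is also exact. The local asymptotic minimax bound is that of a $N(0,\cV)$ error, and the estimator attains it. The same holds at the orders $n^{-1}$ and $n^{-2}$ under one further condition. Third, we characterize the DGPs for which $\cV=o(n^{-1})$. For any dependence structure in the class, this occurs for all coefficients once the errors are rescaled by a generic smooth function of the regressors. If its score is nondegenerate, QR then has asymptotic relative efficiency zero. An efficiency theory normalized by the number of clusters would return a bound of zero here and would not identify the rate.

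The gain has a simple source. Realized cluster shocks move the sample analogue of $x\mapsto E[\psi|X=x]$, but only along the ranges of the compact operators $T_1^*$ and $T_2^*$. Changing the coefficient by $b$ moves the same function along $m^\top b$. If $m^\top b$ is outside the sum of those ranges, some instruments remain relevant while carrying arbitrarily little cluster noise. They typically carry more idiosyncratic noise, and \eqref{eq:intro} balances the two.

The difficulty is that terms of order $n^{-1}$, which are negligible at the cluster rate, now matter. In the lower bound, tilting the row and column distributions violates the quantile restriction at second order, and the $GH$ cells can detect a violation of that size. Rows, columns and cells must therefore be tilted together. In the upper bound, an operator whose condition number can be of order $n$ must be inverted using about $n$ noisy rows and columns. The errors in the preliminary estimator and in the density are then large enough to affect the leading term.

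For independent data, \eqref{eq:intro} reduces to the bound of Chamberlain (1987) and Newey and Powell (1990). Approximating optimal instruments by a growing basis follows Newey (1990) and Donald, Imbens and Newey (2003). Covariance operators and their Tikhonov inverses appear in Carrasco and Florens (2000). There the regularization is chosen by the researcher, whereas in \eqref{eq:intro} it is dictated by the array. Our range condition resembles the one in Severini and Tripathi (2012), although its failure has the opposite effect and speeds up estimation. Measuring difficulty at a single DGP through its hardest alternative follows Donoho and Liu (1991) and Cai and Low (2015). The sample splitting adapts the multiway cross-fitting of Chiang, Kato, Ma and Sasaki (2022).

Work on multiway clustering has mainly studied inference from a given finite set of moments; see Cameron, Gelbach and Miller (2011), Menzel (2021), Davezies, D'Haultf\oe uille and Guyonvarch (2018, 2025), and Hounyo, Lin, Song and Wang (2026). Fast rates are known for panel quantile models that condition on individual effects. Melly and Pons (2025) efficiently combine within and between variation, and Chiang, Galvao, Wei and Wu (2026) obtain the rate $(GH)^{-1/2}$ with additive two-way effects. Here the quantile restriction conditions only on the cell's own regressors, and the latent effects may be nonseparable and dependent on them.

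The results have three limits. They use the conditional restriction, so they do not apply to a coefficient defined only by $E[X\psi]=0$. They require $G$ and $H$ to be of the same order. They also use more smoothness than Hounyo and Lin (2026), and exclude continuous regressors that are constant within a cluster.

Section \ref{sec:model} sets out the model and the lower bound. Section \ref{sec:est} constructs the estimator. Section \ref{sec:ex} computes the bound in examples, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Information under Two-Way Clustering}\label{sec:model}

\subsection{Model Setting}

We observe $(y_{gh},X_{gh})\in\mathbb R\times\mathbb R^d$ for $g\le G$ and $h\le H$. For a fixed $\tau\in(0,1)$,
\begin{equation}\label{eq:model}
y_{gh}=X_{gh}^\top\beta_0+e_{gh},\qquad P(e_{gh}\le0\,|\,X_{gh})=\tau .
\end{equation}
Write $\psi_{gh}(\beta)=\tau-\mathbf 1\{y_{gh}\le X_{gh}^\top\beta\}$, $\psi_{gh}=\psi_{gh}(\beta_0)$, $\omega=\tau(1-\tau)$ and $n=(GH)^{1/2}$. Subscripts are dropped for a generic cell. Limits are taken as $n\to\infty$ with $1/C_0\le G/H\le C_0$, for a constant $C_0$.

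\begin{assumption}[Separate exchangeability]\label{as:ahk}
$(y_{gh},X_{gh})=\Gamma(U_g,V_h,W_{gh})$ for a measurable map $\Gamma$, where all $U_g$, $V_h$ and $W_{gh}$ are independent and uniform on $[0,1]$.
\end{assumption}

The regressors take values in $\cX=\mathcal D\times[0,1]^{d_c}$, where $\mathcal D\subset\mathbb R^{d-d_c}$ is finite, $d_c\ge1$, and $\cX$ spans $\mathbb R^d$. The set $\mathcal D$ holds the intercept and any discrete regressors. Densities on $\cX$ refer to the product of counting and Lebesgue measure, and derivatives refer to the continuous coordinates. Put $s=d_c+2$.

\begin{assumption}[Smoothness and positivity]\label{as:smooth}
Given $(U,V)=(u,v)$, $X$ has density $q_{uv}$ and $e$ has conditional distribution function $F_{uv}(t|x)$ given $X=x$. For all $(u,v)$:
(i) $q_{uv}$ on $\cX$, and $F_{uv}$ on $[-1/C_0,1/C_0]\times\cX$, have continuous derivatives of orders $0,\dots,s$ bounded by $C_0$.
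(ii) $q(x):=E[q_{UV}(x)]\ge1/C_0$ and $f_{uv}(0|x)\ge1/C_0$, where $f_{uv}=\partial_tF_{uv}$.
\end{assumption}

Let $\cB(C_0)$ be the class of DGPs satisfying \eqref{eq:model} and Assumptions \ref{as:ahk}--\ref{as:smooth}, and let $\beta(\Gamma)$ be the coefficient of $\Gamma$. The row, column and interaction variances of the score may vanish or have different orders in different directions. Since $q_{uv}$ may be zero, discrete regressors may be constant within clusters. A DGP may depend on $(G,H)$. We call it \emph{fixed} if it does not.

\subsection{The Information Matrix and Its Regimes}

Let $\cH=L^2(P_X)$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. For $A\in\cH$ define
\[
T_1A(u)=E[A(X)\psi\,|\,U=u],\qquad T_2A(v)=E[A(X)\psi\,|\,V=v].
\]
Put $K_j=T_j^*T_j$ and
\[
S=\omega\bI+(H-1)K_1+(G-1)K_2,\qquad \|A\|_S^2=\ip A{SA}.
\]
Counting the pairs of cells that share a row or a column gives
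\begin{equation}\label{eq:var}
Var\Big(\frac1{GH}\sum_{g,h}A(X_{gh})\psi_{gh}\Big)=\frac{\|A\|_S^2}{n^2}.
\end{equation}
The derivative of $E[A(X)\psi(\beta)]$ at $\beta_0$ is $-\ip Am$, where $m(x)=f_{e|X}(0|x)x$. For $c\in\mathbb R^d\setminus\{0\}$ define
\begin{equation}\label{eq:info}
\cI=n^2\ip m{S^{-1}m^\top},\qquad \cV=c^\top\cI^{-1}c=\min\big\{n^{-2}\|A\|_S^2:\ \ip Am=c\big\}.
\end{equation}
Both depend on $(\Gamma,G,H)$. QR corresponds to $A(x)=c^\top D^{-1}x$ with $D=E[f_{e|X}(0|X)XX^\top]$. We call the QR score \emph{nondegenerate} if $Var(E[X\psi|U])+Var(E[X\psi|V])$ is positive definite. For a fixed DGP with a nondegenerate score, the asymptotic variance of QR is of order $n^{-1}$ for every $c$.

The order of $\cV$ is governed by two subspaces:
\[
\cN=\ker T_1\cap\ker T_2,\qquad \cL=\{b\in\mathbb R^d:\ m^\top b\in\operatorname{Ran}T_1^*+\operatorname{Ran}T_2^*\}.
\]
The first contains the instruments that are free of row and column effects. The second contains the changes in the coefficient that cluster shocks can imitate exactly.

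\begin{proposition}[Three regimes]\label{prop:regimes}
Let $\Gamma\in\cB(C_0)$ and $c\ne0$ be fixed.
\begin{enumerate}[label=(\arabic*)]
\item If $c$ is not orthogonal to $\cL$, then $\cV\asymp n^{-1}$.
\item If $\ip Am=c$ for some $A\in\cN$, then $\cV\asymp n^{-2}$.
\item In every other case, $n\cV\to0$ and $n^2\cV\to\infty$.
\end{enumerate}
\end{proposition}

The first regime is the familiar one, but it is exceptional. For a positive function $\sigma\in C^s(\cX)$, let $\Gamma_\sigma$ be the DGP obtained by replacing $e$ with $e/\sigma(X)$. It satisfies the assumptions with a constant depending on $\sigma$. The rescaling changes $m$ to $\sigma m$ and leaves $\beta_0$, the QR score, $T_1$ and $T_2$ unchanged.

\begin{proposition}[The cluster rate is generically suboptimal]\label{prop:generic}
Let $\Gamma\in\cB(C_0)$ be fixed. For all positive $\sigma$ outside a meagre subset of $C^s(\cX)$, the DGP $\Gamma_\sigma$ has $\cL=\{0\}$, and hence $n\cV\to0$ for every $c$.
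\end{proposition}

\subsection{Efficiency Bound}

So far $\cV$ is only the best variance among linear instruments. We now show that it bounds all estimators. In regime (3) the bound is exact with no further condition. In the other two regimes, exactness uses the following one.

\begin{assumption}[Stability of cluster-free instruments]\label{as:stable}
For every $A\in\cN$ and every $b\in\cL$ in a fixed neighborhood of zero, $E[A(X)\psi(\beta_0+b)\,|\,U,V]=0$ almost surely.
\end{assumption}

Assumption \ref{as:stable} is automatic if $\cN=\{0\}$. If $\cL=\{0\}$, it says that an instrument which removes the row and column components also removes the interaction component. We call $(\Gamma,c)$ \emph{regular} if $\Gamma\in\cB(C_0)$ is fixed and either
\begin{enumerate}[label=(\Roman*)]
\item $c$ is fixed and falls in regime (3) of Proposition \ref{prop:regimes}, or
\item Assumption \ref{as:stable} holds, in which case $c\neq0$ is arbitrary and may depend on $(G,H)$.
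\end{enumerate}

\begin{theorem}\label{thm:lower}
There are constants $C_1\ge C_0$, $t_0>0$ and $n_0$, depending only on $(C_0,\tau,\cX)$, for which the following statements hold. In both, $\cV$ is evaluated at $\Gamma$.
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Rate at every DGP.} For all $n\ge n_0$, $\Gamma\in\cB(C_0)$ and $c\ne0$, there is $\Gamma'\in\cB(C_1)$ with
\[
c^\top\beta(\Gamma')=c^\top\beta(\Gamma)+t_0\cV^{1/2},\qquad \|P_{\Gamma'}-P_\Gamma\|_{TV}\le1/4 .
\]
Hence every estimator of $c^\top\beta$ errs by at least $t_0\cV^{1/2}/2$, with probability at least $3/8$, under one of these two DGPs.
\item \textbf{Exact constant.} Let $(\Gamma,c)$ be regular. For each $t\in\mathbb R$ and all large $n$ there is $\Gamma_{n,t}\in\cB(C_1)$, contiguous to $\Gamma$, with $c^\top\beta(\Gamma_{n,t})=c^\top\beta(\Gamma)+t\cV^{1/2}$, such that every sequence of estimators $\widehat\theta$ satisfies
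\begin{equation}\label{eq:lam}
\sup_{\text{finite }\mathcal T\subset\mathbb R}\ \liminf_{n\to\infty}\ \max_{t\in\mathcal T}\ E_{\Gamma_{n,t}}\,\mathfrak l\Big(\frac{\widehat\theta-c^\top\beta(\Gamma_{n,t})}{\cV^{1/2}}\Big)\ \ge\ E\,\mathfrak l(N(0,1)).
\end{equation}
Here $\mathfrak l(z)$ is any nonnegative, continuous, nondecreasing function of $|z|$.
\end{enumerate}
\end{theorem}

The alternatives satisfy \eqref{eq:model} exactly and have the same degree of smoothness as $\Gamma$. The proof shows that the bounds would hold even if the latent variables $U_g$ and $V_h$ were observed.

\section{Efficient Estimator}\label{sec:est}

\subsection{Estimating $m$ and $S$}

List the products of an indicator of a point of $\mathcal D$ and a monomial in the continuous regressors, in order of total degree. Let $p(x)$ collect the first $J$ of them, and set
\[
J=\lfloor n^{1/2}/\log n\rfloor,\qquad \ell=(GH)^{-1/5},\qquad \xi_{gh}(\beta)=p(X_{gh})\psi_{gh}(\beta).
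\]
Split the rows into five groups of size $G_0=G/5$ and the columns into five groups of size $H_0=H/5$. This gives 25 blocks. We take $G$ and $H$ to be multiples of five, since dropping four rows and columns changes $\cI$ by a factor $1+O(n^{-1})$.

For a block $B$, let $\mathbb E_B$ denote the average over its cells. Let $\bar\xi_{g\cdot}$ and $\bar\xi_{\cdot h}$ be the row and column means of $\xi_{gh}(\beta)$ within $B$. Define
\begin{align*}
\widehat M&=\frac1{2\ell}\,\mathbb E_B\big[p(X)X^\top\mathbf 1\{|y-X^\top\beta|\le\ell\}\big],\qquad \widehat Q=\mathbb E_B[p(X)p(X)^\top],\\
\widehat S_0&=\frac H{G_0}\sum_g\bar\xi_{g\cdot}\bar\xi_{g\cdot}^\top+\frac G{H_0}\sum_h\bar\xi_{\cdot h}\bar\xi_{\cdot h}^\top-9\omega\widehat Q .
\end{align*}
The matrix $\widehat M$ is the kernel Jacobian of Powell (1991). Each sum in $\widehat S_0$ contains about five copies of the idiosyncratic variance, so subtracting nine leaves one.

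Like other two-way variance estimators, $\widehat S_0$ can be indefinite. We repair it using as few leading basis functions as possible. Let $\widehat Q_j$ be the second-moment matrix, over $B$, of the fitted values from the least-squares regression of $p(X)$ on its first $j$ entries. Thus $\widehat Q_0=0$ and $\widehat Q_J=\widehat Q$. Set
\[
\widehat S=\widehat S_0+10\omega\widehat Q_{\hat\jmath},\qquad \hat\jmath=\min\{j\ge0:\ \widehat S_0+10\omega\widehat Q_j\ge\omega\widehat Q/2\}.
\]
The inequality always holds at $j=J$. Given a second block $B'$, define the update
\begin{equation}\label{eq:update}
\mathsf U(\beta;B,B')=\beta+\widehat L\,\mathbb E_{B'}[\xi(\beta)],\qquad \widehat L=(\widehat M^\top\widehat S^{-1}\widehat M)^{-1}\widehat M^\top\widehat S^{-1}.
\end{equation}
If an inverse does not exist, replace it by zero.

\subsection{Rate Optimality and Efficiency}

For each pair $(i,j)$ of group labels, let $B_r$ be the block with labels $(i+r,j+r)$ modulo five. The blocks $B_0,\dots,B_4$ share no row or column, so they are independent. Let $\widetilde\beta$ be the QR estimator computed on $B_4$, and put
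\[
\widehat\beta_{ij}=\mathsf U\big(\mathsf U(\widetilde\beta;B_3,B_2);B_1,B_0\big),\qquad \widehat\beta=\frac1{25}\sum_{i,j}\widehat\beta_{ij}.
\]
Let $\widehat\Sigma$ be the average over $(i,j)$ of $(GH\,\widehat M^\top\widehat S^{-1}\widehat M)^{-1}$, taken from the second update. The procedure uses no knowledge of the regime or of $C_0$.

\begin{theorem}\label{thm:rate}
For every $C_0$,
\[
\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \sup_{\Gamma\in\cB(C_0)}P_\Gamma\Big(\big|\cI^{1/2}\{\widehat\beta-\beta(\Gamma)\}\big|>R\Big)=0 .
\]
\end{theorem}

Theorem \ref{thm:rate} gives $c^\top(\widehat\beta-\beta_0)=O_P(\cV^{1/2})$ simultaneously for all $c$ and uniformly in $\Gamma$. It applies equally to $\cB(C_1)$. Together with Theorem \ref{thm:lower}(1), it identifies $\cV^{1/2}$ as the optimal rate at each DGP.

\begin{theorem}\label{thm:eff}
If $(\Gamma,c)$ is regular, then
\[
\frac{c^\top(\widehat\beta-\beta_0)}{\cV^{1/2}}\overset d\to N(0,1),\qquad \frac{c^\top\widehat\Sigma c}{\cV}\overset P\to1 .
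\]
Both statements also hold under each sequence $\Gamma_{n,t}$, with $\beta(\Gamma_{n,t})$ in place of $\beta_0$. In particular, $c^\top\widehat\beta$ attains equality in \eqref{eq:lam} for every bounded $\mathfrak l$.
\end{theorem}

The usual Wald interval based on $\widehat\beta$ and $\widehat\Sigma$ therefore has correct asymptotic coverage. Under Assumption \ref{as:stable}, the Cram\'er--Wold device also gives $\cI^{1/2}(\widehat\beta-\beta_0)\to_d N(0,\bI_d)$. Different coordinates may converge at different rates, so no counterpart of the homogeneous-order assumption of Hounyo and Lin (2026) is needed. The Gaussian approximation is claimed for fixed DGPs and their local alternatives. It is not claimed uniformly over $\cB(C_0)$, and so does not conflict with their impossibility result.

\section{Analytical Examples}\label{sec:ex}

The first example produces every rate between the two extremes. Let $\mathsf L_0=1,\mathsf L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Let $U$ encode independent symmetric signs $(u^e,u_2,u_3,\dots)$, and let $V$ encode $(v^e,v_2,v_3,\dots)$ in the same way. Fix $\theta>0$ and take $X=(1,Z)^\top$, where $Z$ has conditional density
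\[
q_{uv}(z)=1+\epsilon\sum_{j\ge2}(u_j+v_j)\big\{2^{-\theta j}\mathsf L_1(z)+2^{-j}\mathsf L_j(z)\big\}.
\]
Let $e$ be $u^e+v^e$ plus an independent standard normal cell shock, shifted to have $\tau$-quantile zero. Then $e$ is independent of $X$. The first three derivatives of $\mathsf L_j$ grow polynomially in $j$, so Assumption \ref{as:smooth} holds for small $\epsilon>0$.

Write $f_0$ for the density of $e$ at zero and $\varsigma^2=Var(E[\psi|u^e])>0$. For $A=\sum_ja_j\mathsf L_j$,
\[
\|T_1A\|^2=\|T_2A\|^2=\varsigma^2\Big\{a_0^2+\epsilon^2\sum_{j\ge2}(2^{-\theta j}a_1+2^{-j}a_j)^2\Big\}.
\]
This is positive for every nonzero affine $A$. Hence the QR score is nondegenerate, and QR has error of order $n^{-1/2}$ for all $\theta$.

For the slope, the constraint in \eqref{eq:info} is $a_0=0$ and $a_1=\sqrt{12}/f_0$. Put $N=(G+H-2)\varsigma^2\epsilon^2$. Minimizing over each $a_j$ with $j\ge2$ gives
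\[
\cV=\frac{12\,\omega}{f_0^2\,GH}\Big\{1+\sum_{j\ge2}\frac{N4^{-\theta j}}{\omega+N4^{-j}}\Big\}.
\]
The $j$th summand has order $\min\{4^{(1-\theta)j},\,n4^{-\theta j}\}$. Therefore
\[
\cV^{1/2}\asymp\begin{cases}n^{-(1+\theta)/2},&0<\theta<1,\\ n^{-1}(\log n)^{1/2},&\theta=1,\\ n^{-1},&\theta>1.\end{cases}
\]

Assumption \ref{as:stable} holds for every $\theta$. An element of $\cN$ has $a_0=0$ and $a_j=-2^{(1-\theta)j}a_1$, so $\cN=\{0\}$ if $\theta\le1$. If $\theta>1$, then $\cN$ is spanned by one function $A$, with $a_1\neq0$ and $E[A(X)|U,V]=0$. Any $b\in\cL$ has $\ip A{m^\top b}=0$ and so shifts only the intercept. Thus $\psi(\beta_0+b)$ is independent of $X$ given $(U,V)$, and the assumption follows. Theorems \ref{thm:lower} and \ref{thm:eff} show that the displayed $\cV$ is the exact bound and that $\widehat\beta$ attains it.

The second example is the baseline simulation design of Hounyo and Lin (2026). Each regressor is a sum of independent Gaussian row, column and cell shocks, and the errors are independent of the regressors. The support is unbounded, so our theorems do not apply, but \eqref{eq:var} and \eqref{eq:info} can still be computed. Here $K_1A$ is proportional to $E[E[A(X)|U]|X]$, and similarly for $K_2$. The constant and each regressor are eigenfunctions of both operators, so QR happens to use the optimal instruments.

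This coincidence depends on the distribution of the shocks. Take one regressor $Z$ and make its cell shock uniform on $[-1/2,1/2]$. Then $A=\sin(2\pi Z)$ has $E[A|U,V]=0$ and so belongs to $\cN$. Also $E[ZA]=E[\cos(2\pi Z^\circ)]/(2\pi)\ne0$, where $Z^\circ$ is the sum of the two Gaussian cluster shocks. The slope then has $\cV\asymp n^{-2}$, although the constant is large unless the cluster shocks are small.

\section{Conclusion}\label{sec:con}

Under a conditional quantile restriction, the effective sample size of a two-way array is determined by the position of $f_{e|X}(0|x)x$ relative to the row and column operators of the score. It generically exceeds the number of clusters by an unbounded factor, and it can grow at any power up to the number of cells. The matrix \eqref{eq:intro} measures it, and a sieve estimator attains it without knowing the regime.

Three questions remain open. We have not determined the exact constant at the two extreme rates when Assumption \ref{as:stable} fails. We have not treated arrays with $G/H\to0$, where the second-order terms in our proofs are larger. Finally, the results are asymptotic, and the finite-sample performance of the estimator has not been examined.

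\appendix

\section{Proof of Theorem \ref{thm:lower}}

The following notation is used in all appendices. The letter $C$ denotes constants depending only on $(C_0,\tau,\cX)$ and on any stated bound on $t$ or $n^{1/2}\delta$. Suprema over $(u,v)$ are essential suprema. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ also for operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rightharpoonup$ for weak convergence. Put $\|\phi\|_*=\ip\phi{S^{-1}\phi}^{1/2}$, so that $|\ip A\phi|\le\|A\|_S\|\phi\|_*$. Since $\|T_j\|\le1$ and $|b|/C\le\|m^\top b\|\le C|b|$,
\begin{equation}\label{eq:basic}
\omega\bI\le S\le Cn\bI,\qquad (n/C)\bI_d\le\cI\le Cn^2\bI_d .
\end{equation}
Let $\rho_{uv}=q_{uv}/q$ and
\[
k^\delta_{uv}(x)=\rho_{uv}(x)\{\tau-F_{uv}(x^\top\delta|x)\},\qquad k_{uv}=k^0_{uv},\qquad m_{uv}(x)=\rho_{uv}(x)f_{uv}(0|x)x .
\]
Then $E[A(X)\psi(\beta_0+\delta)|U,V]=\ip A{k^\delta_{UV}}$, $E[k_{UV}]=0$ and $E[m_{UV}]=m$. With $k_{u\cdot}=E[k_{uV}]$, we have $T_1A(u)=\ip A{k_{u\cdot}}$ and $T_1^*a=E[a(U)k_{UV}]$. The same holds for $T_2$ and $k_{\cdot v}=E[k_{Uv}]$. Define $K_0A=E[\ip A{k_{UV}}k_{UV}]$. Uniformly in $(u,v,x)$,
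\begin{equation}\label{eq:taylor}
k_{uv}^\delta(x)=k_{uv}(x)-m_{uv}(x)^\top\delta-\tfrac12\dot f_{uv}(x)(x^\top\delta)^2+O(|\delta|^3),
\end{equation}
where $\dot f_{uv}(x)=\rho_{uv}(x)\partial_tf_{uv}(0|x)$. Write $\dot f=E[\dot f_{UV}]$. Finally, set
\[
\lambda_n=\cI^{-1}c/\cV^{1/2},\qquad A_n=nS^{-1}m^\top\lambda_n,\qquad \Delta_n=n^{-1}\sum_{g,h}A_n(X_{gh})\psi_{gh}.
\]
Then $c^\top\lambda_n=\cV^{1/2}$, $\lambda_n^\top\cI\lambda_n=\|A_n\|_S^2=Var(\Delta_n)=1$, and $|\lambda_n|\le Cn^{-1/2}$.

\begin{proof}
Fix $t$ and put $\delta=t\lambda_n$. We construct a DGP with coefficient $\beta_0+\delta$. All expectations are under $\Gamma$.

\medskip\noindent\textbf{Step 1. Tilting the rows and columns.}
For $A\in\cH$ let
\[
a_1=\frac{H-1}nT_1A,\qquad a_2=\frac{G-1}nT_2A,\qquad w=\{1+a_1(U)\}\{1+a_2(V)\}.
\]
Each $a_j$ has mean zero, $E[a_j^2]\le C\|A\|_S^2/n$ and $\sup|a_j|\le C\|A\|_S$. The tilted conditional moment is
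\begin{equation}\label{eq:mu}
\mu(A):=E[w\,\psi(\beta_0+\delta)\,|\,X=\cdot\,]=E[wk^\delta_{UV}]=-m^\top\delta+n^{-1}(S-\omega\bI)A+r(A),
\end{equation}
where
\[
r(A)=E[a_1a_2k_{UV}]+E[(w-1)(k^\delta_{UV}-k_{UV})]+\big\{E[k^\delta_{UV}]+m^\top\delta\big\}.
\]
By \eqref{eq:taylor}, if $\|A\|_S$ and $\|A'\|_S$ are at most $C|t|$, then
\[
\|r(A)\|\le Ct^2/n,\qquad \|r(A)-r(A')\|\le C\|A-A'\|_S/n .
\]
Let $A^0=tA_n$ and $A^1=A^0-nS^{-1}r(A^0)$. Then $\|A^1-A^0\|_S=n\|r(A^0)\|_*\le Ct^2$. From now on $a_1$, $a_2$ and $w$ correspond to $A^1$, and $\mu=\mu(A^1)$. Since $SA^0=nm^\top\delta$, \eqref{eq:mu} gives
\begin{equation}\label{eq:mu1}
\mu=-\omega A^1/n+r(A^1)-r(A^0),\qquad \|\mu\|\le C|t|/n .
\end{equation}
If $|t|\le t_0$ and $t_0$ is small, then $\sup|a_j|\le1/2$.

For a regular pair and any fixed $t$, we claim that
\begin{equation}\label{eq:neg}
\sup_{u,v}|\ip{A_n}{k_{uv}}|\to0,\qquad \|A^1-A^0\|_S=n\|r(A^0)\|_*\to0 .
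\end{equation}
In case (II), both limits follow from \eqref{eq:taylor} and Lemma \ref{lem:fixed}(4). The three terms of $r(A^0)$ each have $\|\cdot\|_*$-norm $O(\eta_n/n+n^{-3/2})$. In case (I), use Lemma \ref{lem:fixed}(3), which gives the first limit directly. It also gives $\delta=o(n^{-1/2})$, so the last two terms of $r(A^0)$ are $o(n^{-1})$ in $\cH$. For the first term, $nT_1A_n(U)T_2A_n(V)\rightharpoonup0$ in $L^2([0,1]^2)$, and the map $\phi\mapsto E[\phi(U,V)k_{UV}]$ is Hilbert--Schmidt. That term is therefore $o(n^{-1})$ as well. This proves \eqref{eq:neg}, which implies $\sup|a_j|\to0$.

\medskip\noindent\textbf{Step 2. Tilting the cells.}
Let $\kappa=1/\log n$. Let $\varphi$ be smooth and nondecreasing, equal to $\tau-1$ below $-\kappa$ and to $\tau$ above $\kappa$, with $j$th derivative $O(\kappa^{-j})$. Put
\[
\Phi_{uv}(z|x)=\int_{-\infty}^z\varphi\,dF_{uv}(\cdot|x)=\varphi(z)F_{uv}(z|x)-\int_{-\infty}^z\varphi'(z')F_{uv}(z'|x)\,dz'
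\]
and $k^\varphi_{uv}=\rho_{uv}\Phi_{uv}(\infty|\cdot)=k_{uv}+O(\kappa)$. For a function $\chi\in\cH$ to be chosen, let
\[
\zeta=\chi(X)\varphi(e)-\gamma_{UV},\qquad \gamma_{uv}=\ip\chi{k^\varphi_{uv}},
\]
so that $E[\zeta|U,V]=0$. In the new DGP, $U$ and $V$ have densities $1+a_1$ and $1+a_2$. Given the latent variables, cells are independent, with density $1+\zeta$ relative to their old conditional law. The restriction \eqref{eq:model} holds at $\beta_0+\delta$ exactly when $E[w(1+\zeta)\psi(\beta_0+\delta)|X]=0$. This is the linear equation
\begin{equation}\label{eq:chi}
\cR\chi:=\widetilde\omega\chi-E\big[w\ip\chi{k^\varphi_{UV}}k^\delta_{UV}\big]=-\mu,
\end{equation}
where
\[
\widetilde\omega(x)=E\big[w\rho_{UV}(x)\{\tau\Phi_{UV}(\infty|x)-\Phi_{UV}(x^\top\delta|x)\}\big]=\omega+O(\kappa).
\]
Because $E|w-1|+|\delta|=O(n^{-1/2})$, we have $\|\cR-(\omega\bI-K_0)\|=O(\kappa)$. Assumption \ref{as:smooth} keeps $F_{uv}(0|x)$ away from zero and one. Therefore
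\[
\ip\chi{(\omega\bI-K_0)\chi}=E\,Var(\chi(X)\psi|U,V)\ge E[\chi(X)^2Var(\psi|X,U,V)]\ge\|\chi\|^2/C .
\]
For large $n$, \eqref{eq:chi} thus has a solution, and $\|\chi\|\le C|t|/n$. For a regular pair, \eqref{eq:mu1} and \eqref{eq:neg} give $\|n\mu+\omega A^0\|\to0$ and $\|K_0A^0\|\to0$. Hence $\|\cR(n\chi-A^0)\|\to0$, and
\begin{equation}\label{eq:chi0}
\|n\chi-A^0\|\to0 .
\end{equation}

\medskip\noindent\textbf{Step 3. The new DGP belongs to $\cB(C_1)$.}
Call a function \emph{small} if its derivatives of orders $0,\dots,s-1$ are at most $n^{-1/2}$ times a power of $\log n$, and those of order $s$ are eventually bounded by a constant not depending on $t$. By the Leibniz rule, smallness is preserved under multiplication by a bounded function whose derivatives up to order $s$ are at most powers of $\log n$. The functions $\Phi_{uv}$ and $1/\widetilde\omega$ are of this kind.

The function $\mu=E[(w-1)k^\delta_{UV}]+E[k^\delta_{UV}-k_{UV}]$ is small. So is the expectation in \eqref{eq:chi}, because $\|\chi\|=O(n^{-1})$. Hence $\chi$ is small. In particular $\sup|\zeta|\to0$, so the tilt is a probability density. The new conditional density of $X$, and the new conditional distribution function of $y-X^\top\beta_0$, are
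\[
q_{uv}\{1-\gamma_{uv}+\chi\Phi_{uv}(\infty|\cdot)\},\qquad F_{uv}+\chi\,\frac{\Phi_{uv}-\Phi_{uv}(\infty|\cdot)F_{uv}}{1-\gamma_{uv}+\chi\Phi_{uv}(\infty|\cdot)} .
\]
They differ from $q_{uv}$ and $F_{uv}$ by small functions. Passing to the new error shifts the first argument of the distribution function by $x^\top\delta=O(n^{-1/2})$. Assumption \ref{as:smooth} therefore holds with a constant $C_1$ independent of $t$. Quantile transformations of the latent variables give Assumption \ref{as:ahk}. Call this DGP $\Gamma_{n,t}$.

\medskip\noindent\textbf{Step 4. Part (1).}
Enlarge the sample by revealing all $U_g$ and $V_h$, before the quantile transformations. Use the chain rule for Kullback--Leibler divergence and bound each term by the $\chi^2$ divergence. The divergence of $\Gamma_{n,t}$ from $\Gamma$ is then at most
\[
GE[a_1^2]+HE[a_2^2]+GH\,E[w\zeta^2]\le Ct^2 .
\]
All bounds used here are uniform in $\Gamma$ and $c$. For small $t_0$, Pinsker's inequality gives the claim with $\Gamma'=\Gamma_{n,t_0}$. The two error probabilities sum to at least $1-1/4$, which gives the statement about estimators.

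\medskip\noindent\textbf{Step 5. Part (2).}
List the variables $a_1(U_g)$, then $a_2(V_h)$, then $\zeta_{gh}$, as $Y_1,Y_2,\dots$. They are martingale differences, bounded by a constant that tends to zero. The log-likelihood ratio of the enlarged sample is $\sum_i\log(1+Y_i)$.

Compare $\sum_iY_i$ with the Hoeffding decomposition of $t\Delta_n$. The row and column parts differ by terms of variance $O(\|A^1-A^0\|_S^2+n^{-2})$. The interaction part of $t\Delta_n$ has variance at most $E\ip{A^0}{k_{UV}}^2$. The cell parts differ by a term of variance at most
\[
E\{n\chi(X)\varphi(e)-A^0(X)\psi\}^2\le2\|n\chi-A^0\|^2+C\kappa .
\]
By \eqref{eq:neg} and \eqref{eq:chi0}, $\sum_iY_i-t\Delta_n\to0$ in $L^2$. Hence $\sum_iE[Y_i^2]\to t^2$.

The random part of the sum of conditional variances is the average over cells of $n^2E[\zeta_{gh}^2|U_g,V_h]$. These terms are bounded by $Cn^2\|\chi\|^2\le C$, so their average has variance $O(n^{-1})$. The sum of conditional variances thus tends to $t^2$ in probability. So does $\sum_iY_i^2$, since the difference has variance at most $\sum_iE[Y_i^4]\to0$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and a Taylor expansion now give
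\begin{equation}\label{eq:lan}
\log\frac{dP_{\Gamma_{n,t}}}{dP_\Gamma}=t\Delta_n-\frac{t^2}2+o_P(1),\qquad \Delta_n\overset d\to N(0,1).
\end{equation}
The H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that \eqref{eq:lan}, for a parameter equal to $c^\top\beta_0+t\cV^{1/2}$, implies \eqref{eq:lam}. It covers all estimators based on the enlarged sample, and so all those based on the observed one.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}

The procedure is invariant under a triangular change of the basis $p$. We may therefore take $p_1,p_2,\dots$ to be orthonormal in $\cH$. Let $\Pi_j$ project on the first $j$ of them, write $\Pi=\Pi_J$, and identify the range of $\Pi$ with $\mathbb R^J$. On this space put $S_J=\Pi S\Pi$, $M=\Pi m^\top$ and $\cI_J=n^2M^\top S_J^{-1}M$. Note that
\begin{equation}\label{eq:compress}
|S_J^{-1/2}\Pi\phi|=\sup_{A=\Pi A\neq0}\ip A\phi/\|A\|_S\le\|\phi\|_* .
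\end{equation}

\begin{proof}
It suffices to argue along an arbitrary sequence of DGPs in $\cB(C_0)$.

\medskip\noindent\textbf{Step 1. The initial estimator.}
Let $\rho_\tau$ be the check function. By Knight's (1998) identity, for fixed $b$,
\[
n\,\mathbb E_{B_4}[\rho_\tau(e-X^\top b/\sqrt n)-\rho_\tau(e)]=-\sqrt n\,b^\top\mathbb E_{B_4}[X\psi]+\mathbb E_{B_4}[R_b].
\]
Here $0\le R_b\le\sqrt n|X^\top b|\mathbf 1\{|e|\le|X^\top b|/\sqrt n\}$ and $E[R_b]=b^\top Db/2+o(1)$. By \eqref{eq:avg}, the last average has variance $O(n^{-1/2})$ and the linear term is $O_P(1)$. Every subsequence has a further subsequence along which $D$ converges to a positive definite matrix. For convex functions, pointwise convergence in probability is uniform on compact sets (Pollard, 1991). The objective is therefore positive on a large sphere with high probability, and $\widetilde\beta-\beta_0=O_P(n^{-1/2})$.

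\medskip\noindent\textbf{Step 2. One update.}
The input of each update is independent of its two blocks $B$ and $B'$. By conditioning, it suffices to treat nonrandom inputs $\beta=\beta_0+\delta$ with $\delta=O(n^{-1/2})$. Since $\widehat L\widehat M=\bI_d$, the output $\beta^+$ satisfies
\begin{equation}\label{eq:plus}
\beta^+-\beta_0=\widehat L\{\mathbb E_{B'}[\xi(\beta_0)]+\widehat r\},\qquad \widehat r=\mathbb E_{B'}[\xi(\beta)-\xi(\beta_0)]+\widehat M\delta .
\end{equation}
Lemma \ref{lem:jac} gives $|\widehat r|=O_P(n^{-1})$ and $\|\widehat M-M\|=O_P(n^{-1/2})$. With probability tending to one, $|\widehat Mb|\ge|b|/C$ for all $b$. By \eqref{eq:basic}, $|S_J^{-1/2}\widehat Mb|\ge n^{-1/2}|b|/C$ on that event. Hence, uniformly in $b$,
\[
|S_J^{-1/2}Mb|\le|S_J^{-1/2}\widehat Mb|+O_P(n^{-1/2})|b|\le O_P(1)\,|S_J^{-1/2}\widehat Mb| .
\]
Lemmas \ref{lem:sieve} and \ref{lem:weight}(3) then give $\cI\le O_P(1)\,n^2\widehat M^\top\widehat S^{-1}\widehat M$. In particular, all inverses exist with probability tending to one. Because $\widehat L\widehat S\widehat L^\top=(\widehat M^\top\widehat S^{-1}\widehat M)^{-1}$ and $S_J\le O_P(1)\widehat S$,
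\begin{equation}\label{eq:L}
\|\cI^{1/2}\widehat LS_J^{1/2}\|=O_P(n).
\end{equation}
Thus $\cI^{1/2}\widehat L\widehat r=O_P(1)$. Next, \eqref{eq:var} applied to $B'$ gives
\begin{equation}\label{eq:blockvar}
Var\big(n\,\mathbb E_{B'}[\xi(\beta_0)]\big)\le25S_J .
\end{equation}
This vector has mean zero and is independent of $\widehat L$. The matrix in \eqref{eq:L} has $d$ rows, so its Frobenius norm is also $O_P(n)$. The conditional Chebyshev inequality gives $\cI^{1/2}\widehat L\,\mathbb E_{B'}[\xi(\beta_0)]=O_P(1)$. Therefore $\cI^{1/2}(\beta^+-\beta_0)=O_P(1)$.

By \eqref{eq:basic}, the output is again within $O_P(n^{-1/2})$ of $\beta_0$. Applying Step 2 twice and averaging the 25 estimators proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:eff}}

\begin{proof}
Consider a second update. By the previous proof and conditioning, we may take its input to be nonrandom with $\delta^\top\cI\delta=O(1)$. Let $\bar A=nS_J^{-1}M\lambda_n$. This is the $S$-orthogonal projection of $A_n$ on the range of $\Pi$. By Lemma \ref{lem:sieve},
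\begin{equation}\label{eq:Abar}
\|A_n-\bar A\|_S^2=\lambda_n^\top(\cI-\cI_J)\lambda_n\to0 .
\end{equation}
Steps 1 and 2 show that
\begin{align}
|S_J^{-1/2}(\widehat S-S_J)\bar A|&=o_P(1),& n|S_J^{-1/2}(\widehat M-M)\lambda_n|&=o_P(1),\label{eq:E12}\\
n|\cI^{-1/2}(\widehat M-M)^\top\bar A|&=o_P(1),& n\bar A^\top\widehat r&=o_P(1).\label{eq:E34}
\end{align}
The matrices $\bT$ and $\bD$, and the symbol $o_P(S_J)$, are defined before Lemma \ref{lem:weight}.

\medskip\noindent\textbf{Step 1. Case (II).}
By \eqref{eq:Dbound}, \eqref{eq:taylor}, \eqref{eq:compress} and Lemma \ref{lem:fixed}(4),
\[
E\|\bD S_J^{-1/2}\|_F^2=O(\eta_n^2+n^{-1}),\qquad \operatorname{tr}(S_J^{-1}\Pi K_0\Pi)\le\eta_n^2 .
\]
Lemma \ref{lem:weight} then gives $\widehat S_0=S_J+o_P(S_J)$. Hence $\hat\jmath=0$ with probability tending to one, and the first bound in \eqref{eq:E12} holds.

Let $b'$ be nonrandom with $b'^\top\cI b'\le n$. Lemma \ref{lem:jac}, with \eqref{eq:avg} applied in the norm $\|\cdot\|_*$, gives
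\[
\sqrt n|S_J^{-1/2}(\widehat M-M)b'|+n|S_J^{-1/2}\widehat r|=O_P(\eta_n)+o_P(1).
\]
Take for $b'$ the vector $\sqrt n\lambda_n$ and the columns of $\sqrt n\,\cI^{-1/2}$. Since $\|\bar A\|_S\le1$, the other three bounds follow.

\medskip\noindent\textbf{Step 2. Case (I).}
Here $\widehat S$ need not be consistent in every direction, and we show that its error is harmless in the direction $\bar A$. By \eqref{eq:Abar}, the conclusions of Lemma \ref{lem:fixed}(3) hold for $\bar A$ as well as $A_n$. The second bound in \eqref{eq:E12} follows from $\sqrt n\lambda_n\to0$. The inner products of $\bar A$ with $m_{uv}$ and with $\dot f(x)xx^\top$ tend to zero uniformly. Lemma \ref{lem:jac} and \eqref{eq:avg} therefore give \eqref{eq:E34}.

For the remaining bound, Lemma \ref{lem:weight} gives
\[
\widehat S-S_J=(\bT+\bD)^\top\bD+\bD^\top\bT-10\Pi K_0\Pi+10\omega\Pi_{\hat\jmath}+o_P(S_J).
\]
Since $\bar A\rightharpoonup0$, $K_0$ is compact and $\hat\jmath$ is bounded in probability, $K_0\bar A$ and $\Pi_{\hat\jmath}\bar A$ are negligible. By \eqref{eq:Dbound} and \eqref{eq:taylor}, $|\bD\bar A|=o_P(1)$. This handles the first term, because $\|(\bT+\bD)S_J^{-1/2}\|=O_P(1)$.

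It remains to treat $\bD^\top\bT\bar A$. Put $\bar a=\sqrt nT_1\bar A$, which is bounded in $L^2$ and converges weakly to zero. The row part of $\bD^\top\bT\bar A$ is $(H/n)\Pi$ applied to
\[
\mathbb E_B\big[\sqrt n(k^\delta_{UV}-k_{UV})\bar a(U)\big]+\sqrt n\,\mathbb E_B\big[(k_{UV}-k_{U\cdot})\bar a(U)\big].
\]
The first average has variance $O(n^{-1})$. Its mean is $-E[m_{UV}\bar a(U)]^\top\sqrt n\delta+o(1)$, which tends to zero because a Hilbert--Schmidt map is applied to $\bar a$. The summand of the second average has conditional mean zero given $U$. By \eqref{eq:avg}, the second term has second moment at most
\[
C\,E\big\|E[(k_{UV}-k_{U\cdot})\bar a(U)\,|\,V]\big\|^2+C/n .
\]
For each value of $V$, the inner expectation is bounded and tends to zero by the same compactness argument. Dominated convergence applies. The column part is symmetric, so \eqref{eq:E12} holds.

\medskip\noindent\textbf{Step 3. The estimated instrument.}
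Put $c_n=c/(n\cV^{1/2})=\cI\lambda_n/n$ and $\widehat A=\widehat L^\top c_n$. The matrix $\widehat L^\top\widehat M^\top$ is the $\widehat S$-orthogonal projection on the range of $\widehat S^{-1}\widehat M$. Hence
\[
\widehat A-\bar A=\widehat L^\top(c_n-\widehat M^\top\bar A)-(\bI-\widehat L^\top\widehat M^\top)\,\widehat S^{-1}(\widehat S\bar A-n\widehat M\lambda_n).
\]
We have $c_n-M^\top\bar A=(\cI-\cI_J)\lambda_n/n$. The first term is thus $o_P(1)$ in $\|\cdot\|_S$, by \eqref{eq:L}, \eqref{eq:E34} and Lemma \ref{lem:sieve}. Since $S_J\bar A=nM\lambda_n$, the second term is $o_P(1)$ by \eqref{eq:E12} and Lemma \ref{lem:weight}(3). So $\|\widehat A-\bar A\|_S=o_P(1)$.

\medskip\noindent\textbf{Step 4. Conclusion.}
By \eqref{eq:plus}, \eqref{eq:blockvar}, \eqref{eq:E34}, the bound $|\widehat r|=O_P(n^{-1})$ and the independence of the blocks,
\[
\cV^{-1/2}c^\top(\beta^+-\beta_0)=n\widehat A^\top\{\mathbb E_{B'}[\xi(\beta_0)]+\widehat r\}=n\bar A^\top\mathbb E_{B'}[\xi(\beta_0)]+o_P(1).
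\]
As $(i,j)$ varies, the blocks $B'=B_0$ partition the array. Averaging, and using \eqref{eq:var} and \eqref{eq:Abar}, we obtain
\[
\cV^{-1/2}c^\top(\widehat\beta-\beta_0)=\Delta_n+o_P(1).
\]
The limit is standard normal by \eqref{eq:lan}. Moreover,
\[
\cV^{-1}c^\top(n^2\widehat M^\top\widehat S^{-1}\widehat M)^{-1}c=\widehat A^\top\widehat S\widehat A=\bar A^\top\widehat S\bar A+o_P(1)=1+o_P(1).
\]
Under $\Gamma_{n,t}$, the remainders stay negligible by contiguity, and $\Delta_n\to_dN(t,1)$ by \eqref{eq:lan} and Le Cam's third lemma. Centering at $\beta(\Gamma_{n,t})$ removes the shift $t$.
\end{proof}

\section{Technical Lemmas}

Let $Y$ be a square-integrable function of $(U,V,W)$ with values in a Hilbert space. The pair counting behind \eqref{eq:var} gives, for any block $B$,
\begin{equation}\label{eq:avg}
E\|\mathbb E_B[Y]-E[Y]\|^2\le\frac Cn\Big\{E\|E[Y|U]\|^2+E\|E[Y|V]\|^2\Big\}+\frac C{n^2}E\|Y\|^2 .
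\end{equation}
We also use two facts about polynomials. With $\alpha=(s-1)/d_c>1$,
\begin{equation}\label{eq:poly}
\|(\bI-\Pi_j)\phi\|\le C(j+1)^{-\alpha}\|\phi\|_{C^{s-1}},\qquad \sup_x|p(x)|^2\le CJ^2 .
\end{equation}
The first is Jackson's theorem: a $C^r$ function on a cube is uniformly within $CN^{-r}\|\phi\|_{C^r}$ of a polynomial of degree $N$. It applies to $k_{uv}$, $k_{u\cdot}$, $k_{\cdot v}$ and $m$. For the second, $|p(x)|^2$ is the maximum of $A(x)^2/\|A\|^2$ over the span of $p$. Expand $A$ in tensor Legendre polynomials, and use $q\ge1/C_0$ and $\sum_{j\le N}\sup\mathsf L_j^2=(N+1)^2$. Our choice of $J$ gives $nJ^{-2\alpha}\to0$ and $J^2/n\to0$.

\begin{lemma}[Geometry of a fixed DGP]\label{lem:fixed}
Let $\Gamma\in\cB(C_0)$ be fixed, and let $\mathcal E_n=\{b:b^\top\cI b\le n\}$.
\begin{enumerate}[label=(\arabic*)]
\item If $b\in\cL$, then $b^\top\cI b=O(n)$. The sets $\mathcal E_n$ are uniformly bounded, and every limit point of a sequence $b_n\in\mathcal E_n$ lies in $\cL$. Consequently $n\cV\to0$ if $c\perp\cL$, and $\cV\asymp n^{-1}$ otherwise.
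\item $\|\phi\|_*\to0$ uniformly on compact subsets of $\cN^\perp$. In particular, $\epsilon_n:=\sup_u\|k_{u\cdot}\|_*+\sup_v\|k_{\cdot v}\|_*\to0$.
\item In case (I), $\sqrt n\lambda_n\to0$, $\sqrt nT_jA_n\rightharpoonup0$ for $j=1,2$, and $A_n\rightharpoonup0$. Hence $\sup_{u,v}\{|\ip{A_n}{k_{uv}}|+|\ip{A_n}{m_{uv}}|\}\to0$.
\item Under Assumption \ref{as:stable},
\[
\eta_n:=\sup_{u,v}\ \sup_{b,b'\in\mathcal E_n}\big\{\|k_{uv}\|_*+\|m_{uv}^\top b\|_*+\|\dot f\cdot(x^\top b)(x^\top b')\|_*\big\}\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The families $\{k_{uv}\}$, $\{k_{u\cdot}\}$, $\{k_{\cdot v}\}$ and $\{m_{uv}\}$ are bounded in $C^1$, and so are relatively compact in $\cH$.

(1) If $m^\top b=T_1^*\phi_1+T_2^*\phi_2$, then $|\ip A{m^\top b}|\le Cn^{-1/2}(\|\phi_1\|+\|\phi_2\|)\|A\|_S$ for all $A$. Thus $b^\top\cI b=n^2\|m^\top b\|_*^2=O(n)$. Boundedness of $\mathcal E_n$ follows from \eqref{eq:basic}. Suppose $b_n\in\mathcal E_n$ and $b_n\to b$. For each $A$ we have $\ip A{m^\top b_n}^2\le\|A\|_S^2/n$, and in the limit
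\[
\ip A{m^\top b}^2\le C(\|T_1A\|^2+\|T_2A\|^2).
\]
So $(T_1A,T_2A)\mapsto\ip A{m^\top b}$ is a well-defined bounded functional, and the Riesz theorem gives $b\in\cL$. The last claim follows from $n\cV=\max_{b\in\mathcal E_n}(c^\top b)^2$.

(2) We have $S^{-1}\le\{\omega\bI+(n/C)(K_1+K_2)\}^{-1}$. By the spectral theorem, the right side tends to zero strongly on $\cN^\perp$. It is uniformly bounded, so the convergence is uniform on compact sets. Finally, $k_{u\cdot}$ and $k_{\cdot v}$ lie in $\cN^\perp$ almost everywhere.

(3) All the sequences are bounded. Pass to a subsequence along which $H/n\to\vartheta\in(0,\infty)$, $\sqrt n\lambda_n\to\lambda$, $\sqrt nT_jA_n\rightharpoonup\phi_j$ and $A_n\rightharpoonup A$. It suffices to show that the last three limits vanish. Dividing $SA_n=nm^\top\lambda_n$ by $\sqrt n$ and taking limits gives
\[
\vartheta T_1^*\phi_1+\vartheta^{-1}T_2^*\phi_2=m^\top\lambda .
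\]
Thus $\lambda\in\cL$, and $c^\top\lambda=0$ by part (1). Since $\ip{A_n}m=c/(n\cV^{1/2})$,
\[
0=\sqrt n\ip{A_n}{m^\top\lambda}\to\vartheta\|\phi_1\|^2+\vartheta^{-1}\|\phi_2\|^2 .
\]
Hence $\phi_1=\phi_2=0$ and $\lambda=0$. Next, $T_jA_n\to0$ gives $A\in\cN$, and $n^2\cV\to\infty$ gives $\ip Am=0$. Therefore $\omega\ip{A_n}A=\ip{SA_n}A=n\ip{m^\top\lambda_n}A=0$, so $A=0$. Weak convergence is uniform over relatively compact sets of test functions.

(4) By separability and continuity, for almost every $(u,v)$ we have $k^b_{uv}\in\cN^\perp$ for all small $b\in\cL$. By \eqref{eq:taylor} and polarization, the three functions in $\eta_n$ lie in $\cN^\perp$ whenever $b,b'\in\cL$. By part (1), replacing $b,b'\in\mathcal E_n$ with their projections on $\cL$ changes these functions by $o(1)$ in $\cH$, uniformly. Now apply part (2).
\end{proof}

The remaining lemmas hold along any sequence of DGPs in $\cB(C_0)$, with nonrandom $\beta=\beta_0+\delta$ and $\delta=O(n^{-1/2})$.

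\begin{lemma}[Information retained by the sieve]\label{lem:sieve}
$\{1-o(1)\}\cI\le\cI_J\le\cI$.
\end{lemma}

\begin{proof}
The upper bound is \eqref{eq:compress}. By \eqref{eq:poly}, $\|T_j(\bI-\Pi)\|\le CJ^{-\alpha}$. Hence $\|\Pi A\|_S\le(1+C\sqrt nJ^{-\alpha})\|A\|_S$ for all $A$. For $b\ne0$ take $A=S^{-1}m^\top b/\|m^\top b\|_*$, which has $\|A\|_S=1$. By \eqref{eq:poly} and \eqref{eq:basic},
\[
\ip{\Pi A}{m^\top b}\ge\|m^\top b\|_*-CJ^{-\alpha}|b|\ge(1-C\sqrt nJ^{-\alpha})\|m^\top b\|_* .
\]
Insert $\Pi A$ in the supremum in \eqref{eq:compress}.
\end{proof}

\begin{lemma}[Jacobian and linearization error]\label{lem:jac}
Let $b=\sqrt n\delta$ and $Z_B=\sqrt n(\mathbb E_B[m_{UV}]-m)$. In Frobenius and Euclidean norm, respectively,
\begin{align*}
\sqrt n(\widehat M-M)&=\Pi\big[Z_B^\top+\dot f\cdot(x^\top b)x^\top\big]+o_P(1),\\
n\widehat r&=\Pi\big[(Z_B-Z_{B'})^\top b+\tfrac12\dot f\cdot(x^\top b)^2\big]+o_P(1).
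\end{align*}
Both are $O_P(1)$.
\end{lemma}

\begin{proof}
Given all $U_g$ and $V_h$, cells are independent. The deviation of $\widehat M$ from its conditional mean has second moment at most $CJ/(n^2\ell)=o(n^{-1})$. The conditional mean is
\[
\Pi\,\mathbb E_B\big[m_{UV}^\top+\dot f_{UV}\cdot(x^\top\delta)x^\top\big]+O(\ell^2+|\delta|^2),
\]
and $\sqrt n\ell^2\to0$. By \eqref{eq:avg}, $\mathbb E_B[\dot f_{UV}]=\dot f+o_P(1)$ and $Z_B=O_P(1)$. This proves the first expansion.

The deviation of $\mathbb E_{B'}[\xi(\beta)-\xi(\beta_0)]$ from its conditional mean has second moment at most $CJ|\delta|/n^2=o(n^{-2})$. The conditional mean is $\Pi\,\mathbb E_{B'}[k^\delta_{UV}-k_{UV}]$. By \eqref{eq:taylor}, it equals
\[
-M\delta-n^{-1}\Pi\big[Z_{B'}^\top b+\tfrac12\dot f\cdot(x^\top b)^2\big]+o_P(n^{-1}).
\]
Adding $\widehat M\delta$ proves the second expansion.
\end{proof}

Write $\xi_{gh}(\beta)=\Pi k^\delta_{U_gV_h}+\varepsilon_{gh}$. Define $(G_0+H_0)\times J$ matrices $\bT$, $\bD$ and $\bE$ as follows. For a row $g$ of the block $B$, their rows are $(H/G_0)^{1/2}$ times
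\[
\Pi k_{U_g\cdot},\qquad \frac1{H_0}\sum_h\Pi(k^\delta_{U_gV_h}-k_{U_g\cdot}),\qquad \frac1{H_0}\sum_h\varepsilon_{gh},
\]
respectively. For a column $h$ of $B$, exchange the roles of the two dimensions. Then
\[
\widehat S_0=(\bT+\bD+\bE)^\top(\bT+\bD+\bE)-9\omega\widehat Q .
\]
Given $U_g$, the terms $k_{U_gV_h}-k_{U_g\cdot}$ are independent and centered. So for every nonrandom matrix $\Lambda$ with $J$ rows,
\begin{equation}\label{eq:Dbound}
E\|\bD\Lambda\|_F^2\le C\sup_{u,v}\big\{n|\Lambda^\top\Pi(k^\delta_{uv}-k_{uv})|^2+|\Lambda^\top\Pi k_{uv}|^2\big\}.
\end{equation}
We write $o_P(S_J)$ for a matrix $\Xi$ with $\|S_J^{-1/2}\Xi S_J^{-1/2}\|=o_P(1)$.

\begin{lemma}[Weight matrix]\label{lem:weight}\
\begin{enumerate}[label=(\arabic*)]
\item $\|\bT S_J^{-1/2}\|+\|\bD\|=O_P(1)$ and $S_J\le O_P(1)(\bI+\bT^\top\bT)$. If $\Gamma$ is fixed, then $\omega\bI+\bT^\top\bT=S_J+o_P(S_J)$.
\item $\widehat S_0=\omega\bI+(\bT+\bD)^\top(\bT+\bD)-10\Pi K_0\Pi+o_P(S_J)$, and $\max_j\|\widehat Q_j-\Pi_j\|=o_P(1)$.
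\item $\widehat S\le O_P(1)S_J$ and $S_J\le O_P(1)\widehat S$. For a constant $j_0$, $P(\hat\jmath\le j_0)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The bound on $\bD$ is \eqref{eq:Dbound} with $\Lambda=\bI$. For $\varrho\ge0$ let $S_\varrho=S_J+\varrho\bI$ and $z=S_\varrho^{-1/2}\Pi k_{U\cdot}$. Then $nE[zz^\top]\le C\bI$ and $|z|\le\epsilon_n$, with $\epsilon_n$ defined as in Lemma \ref{lem:fixed}(2).

Express $z$ in an orthonormal basis whose first $j$ vectors span $S_\varrho^{-1/2}\operatorname{Ran}\Pi_j$, for every $j$. By \eqref{eq:poly},
\[
\sum_{i\ge j}z_i^2\le\big|S_\varrho^{-1/2}(\Pi-\Pi_{j-1})k_{U\cdot}\big|^2\le\frac{Cj^{-2\alpha}}{\omega+\varrho}.
\]
Also $|z|^4\le2\sum_jz_j^2\sum_{i\ge j}z_i^2$ and $nE[z_j^2]\le C$. The row part of $S_\varrho^{-1/2}\bT^\top\bT S_\varrho^{-1/2}$ is $H$ times an average of $G_0$ independent copies of $zz^\top$, so its Frobenius variance is at most $CnE|z|^4$. The column part is symmetric. Therefore
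\begin{equation}\label{eq:flag}
E\big\|S_\varrho^{-1/2}\{\bT^\top\bT-\Pi(HK_1+GK_2)\Pi\}S_\varrho^{-1/2}\big\|_F^2\le C\sum_{j\ge1}\min\Big\{\epsilon_n^2,\frac{j^{-2\alpha}}{\omega+\varrho}\Big\}.
\end{equation}
Taking $\varrho=0$ bounds $\bT S_J^{-1/2}$. If $\Gamma$ is fixed, the right side tends to zero by Lemma \ref{lem:fixed}(2) and dominated convergence. Since $K_1+K_2\le CS/n$, this proves the last claim of part (1).

In general, \eqref{eq:flag} shows that with probability at least $1-C/(\omega+\varrho)$ we have $\bT^\top\bT\ge S_J-\omega\bI-S_\varrho/2$. On that event $S_J\le2\bT^\top\bT+(2\omega+\varrho)\bI$. As $\varrho$ is arbitrary, $S_J\le O_P(1)(\bI+\bT^\top\bT)$.

(2) Given $(U,V)$, the second and fourth moments of $|p(X)|$ are at most $CJ$ and $CJ^3$, and $\|E[pp^\top|U,V]\|\le C$. By \eqref{eq:avg}, $E\|\widehat Q-\bI\|_F^2\le C(J/n+J^3/n^2)\to0$. If $E_j$ denotes the first $j$ columns of $\bI$, then $\widehat Q_j=\widehat QE_j(E_j^\top\widehat QE_j)^{-1}E_j^\top\widehat Q$. This gives the claim about $\widehat Q_j$.

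Let a subscript 1 denote the row part of a matrix, and condition on all $U_g$ and $V_h$. The vectors $\bar\varepsilon_g=H_0^{-1/2}\sum_h\varepsilon_{gh}$ are independent and centered, with fourth moments at most $C(J^2+J^3/n)$. Thus $\bE_1^\top\bE_1=5G_0^{-1}\sum_g\bar\varepsilon_g\bar\varepsilon_g^\top$ has conditional Frobenius variance $O(J^2/n)=o(1)$. Its conditional mean is
\[
5\,\mathbb E_B\big[E[\xi(\beta)\xi(\beta)^\top|U,V]-(\Pi k^\delta_{UV})(\Pi k^\delta_{UV})^\top\big].
\]
The summand has squared Frobenius norm at most $CJ$. Its expectation is $\omega\bI-\Pi K_0\Pi+O(|\delta|)$ in operator norm. By \eqref{eq:avg}, and the same argument for columns,
\[
\bE^\top\bE=10(\omega\bI-\Pi K_0\Pi)+o_P(1).
\]
For the cross term, the rows of $\bE_1$ are conditionally independent and centered, with second moments at most $CJ/n$. Hence
\[
E\|S_J^{-1/2}(\bT_1+\bD_1)^\top\bE_1\|_F^2\le\frac{CJ}nE\|(\bT_1+\bD_1)S_J^{-1/2}\|_F^2\le\frac{CJ^2}n\to0 .
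\]
The column part is symmetric. Substituting in $\widehat S_0$ proves part (2).

(3) Let $\mathbf Y=\omega\bI+(\bT+\bD)^\top(\bT+\bD)$. We have $\bT^\top\bT\le2\mathbf Y+2\|\bD\|^2\bI$. By part (1), each of $\mathbf Y$ and $S_J$ is at most $O_P(1)$ times the other. Part (2) therefore gives
\[
\{1-o_P(1)\}\mathbf Y\le\widehat S_0+10\Pi K_0\Pi\le\{1+o_P(1)\}\mathbf Y .
\]
The two comparisons follow from $0\le K_0\le\omega\bI$, $\widehat S\ge\omega\widehat Q/2$ and $\widehat S_0\le\widehat S\le\widehat S_0+10\omega\widehat Q$.

Finally, \eqref{eq:poly} gives $\|K_0-\Pi_jK_0\Pi_j\|\le Cj^{-\alpha}$, so $K_0\le\omega\Pi_j+Cj^{-\alpha}\bI$. It follows that
\[
\widehat S_0+10\omega\widehat Q_j\ge\{\omega-Cj^{-\alpha}-o_P(1)\}\bI .
\]
Choose $j_0$ with $Cj_0^{-\alpha}\le\omega/4$.
\end{proof}

\section{Proofs of Propositions \ref{prop:regimes} and \ref{prop:generic}}

\begin{proof}[Proof of Proposition \ref{prop:regimes}]
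Lemma \ref{lem:fixed}(1) gives part (1) and the first limit in part (3). If $A\in\cN$ and $\ip Am=c$, then $\cV\le\omega\|A\|^2/n^2$ by \eqref{eq:info}. Together with \eqref{eq:basic}, this proves part (2).

Suppose instead that $n^2\cV$ is bounded along a subsequence. The minimizers in \eqref{eq:info} are then bounded in $\|\cdot\|_S$. Any weak limit point $A$ in $\cH$ satisfies $T_1A=T_2A=0$ and $\ip Am=c$, so the hypothesis of part (2) holds. This proves the second limit in part (3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
We compare metric entropies, that is, logarithms of covering numbers. Two classical facts are used (Kolmogorov and Tikhomirov, 1959). A ball of $C^s$ on a $d_c$-dimensional cube has $L^2$ entropy of order $\epsilon^{-d_c/s}$. A Hilbert ellipsoid with semi-axes $O(j^{-a})$ has entropy $O(\epsilon^{-1/a})$.

The set
\[
\mathcal K=\{T_1^*\phi_1+T_2^*\phi_2:\ \|\phi_1\|^2+\|\phi_2\|^2\le1\}
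\]
is a compact ellipsoid. Its squared semi-axes are the ordered eigenvalues $\nu_j$ of $K_1+K_2$. The functions $k_{u\cdot}$ and $k_{\cdot v}$ are bounded in $C^s$, so Jackson's theorem gives
\[
j\nu_{2j}\le\sum_{i>j}\nu_i\le E\|(\bI-\Pi_j)k_{U\cdot}\|^2+E\|(\bI-\Pi_j)k_{\cdot V}\|^2\le Cj^{-2s/d_c}.
\]
The semi-axes are therefore $O(j^{-s/d_c-1/2})$, and $\mathcal K$ has entropy $o(\epsilon^{-d_c/s})$.

Since $\cX$ spans $\mathbb R^d$, the unit sphere is covered by finitely many closed sets $\Theta$, each with a cube $Q_\Theta\subset\cX$ on which $|m^\top b|$ is bounded away from zero for all $b\in\Theta$. For an integer $R\geq1$, let
\[
\mathcal F_{R,\Theta}=\{\sigma\in C^s(\cX):\ \sigma m^\top b\in R\mathcal K\text{ for some }b\in\Theta\}.
\]
This set is closed, because $\Theta$ and $\mathcal K$ are compact. On $Q_\Theta$ its members have the form $\phi/(m^\top b)$ with $\phi\in R\mathcal K$ and $b\in\Theta$. This map is Lipschitz into $L^2(Q_\Theta)$. The restrictions therefore have entropy $o(\epsilon^{-d_c/s})+O(\log(1/\epsilon))$, so $\mathcal F_{R,\Theta}$ contains no ball of $C^s$.

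The countable union of the sets $\mathcal F_{R,\Theta}$ is thus meagre. It contains every positive $\sigma$ for which $\Gamma_\sigma$ has $\cL\ne\{0\}$. Lemma \ref{lem:fixed}(1) completes the proof.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Cai, T. T. and M. G. Low (2015). A framework for estimation of convex functions. \emph{Statistica Sinica} 25.

Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011). Robust inference with multiway clustering. \emph{Journal of Business \& Economic Statistics} 29.

Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34.

Chiang, H. D., A. F. Galvao, C.-M. Wei, and W. B. Wu (2026). Two-way fixed-effects panel quantile regression. arXiv:2611.35144.

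Chiang, H. D., K. Kato, Y. Ma, and Y. Sasaki (2022). Multiway cluster robust double/debiased machine learning. \emph{Journal of Business \& Economic Statistics} 40.

Davezies, L., X. D'Haultf\oe uille, and Y. Guyonvarch (2018). Asymptotic results under multiway clustering. arXiv:1807.07925.

Davezies, L., X. D'Haultf\oe uille, and Y. Guyonvarch (2025). Analytic inference with two-way clustering. Working paper.

Donald, S. G., G. W. Imbens, and W. K. Newey (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{Journal of Econometrics} 117.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19.

Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hounyo, U. and J. Lin (2026). A two-way cluster-robust variance estimator for quantile regression. arXiv:2602.16376.

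Hounyo, U., J. Lin, X. Song, and H. Wang (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} 26.

Koenker, R. and G. Bassett (1978). Regression quantiles. \emph{Econometrica} 46.

Kolmogorov, A. N. and V. M. Tikhomirov (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk} 14.

Melly, B. and M. Pons (2025). Minimum distance estimation of quantile panel data models. arXiv:2502.18242.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89.

Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica} 58.

Newey, W. K. and J. L. Powell (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. \emph{Econometric Theory} 6.

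Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In \emph{Nonparametric and Semiparametric Methods in Econometrics and Statistics}. Cambridge University Press.

Severini, T. A. and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics} 170.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par}

\end{document}
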